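# Consensus stopping games: the structure of pure stationary equilibria and $n^{1-\varepsilon}$-inapproximability with two players

Claude

*Autonomous unpublished manuscript*

**Abstract** A consensus stopping game is a discounted stochastic game that ends only when all players agree to end it. Dehghanian, Kurt and Schaefer showed that its pure stationary equilibria form an independence system, and used this structure to attack the NP-hard problem of selecting a best one. We sharpen both the structure and the hardness. With $N$ players, the equilibria are the common independent sets of $N$ convex geometries. If $N$ is unrestricted, every independence system occurs. Allowing auxiliary states and unequal discount factors, the stable sets of a graph occur with $N$ players exactly when the graph is a union of $N$ comparability graphs.

Our main result is that, for every $\varepsilon>0$, the maximum equilibrium welfare of a game with $n$ states and binary-encoded data is NP-hard to approximate within $n^{1-\varepsilon}$. This holds for two players, rewards in $[0,1]$, and any fixed rational common discount factor in $(0,1)$. It persists if mixed stationary equilibria are allowed. For nonnegative rewards and objective coefficients, the exponent and the number of players are best possible unless P = NP: a best pure stationary equilibrium can be approximated within $O(n/\log n)$, and the one-player problem is polynomial.

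**Keywords** Stochastic stopping games · Equilibrium selection · Independence system · Convex geometry · Hardness of approximation

**Mathematics Subject Classification** 91A15 · 90C40 · 68Q17 · 52A01

## 1 Introduction

In a stochastic game [16], several players act repeatedly while a common state evolves at random. A stationary equilibrium prescribes actions that depend only on the current state, and from which no player wishes to deviate in any state. A game may have many such equilibria with very different payoffs. One therefore wants to know what the set of equilibria looks like and whether a good member of it can be computed.

We study these questions for *consensus stopping games*, in which each player can veto termination. Their applications include the timing of paired kidney exchanges. A pure stationary equilibrium is described by the set of states at which the game stops. Dehghanian et al. [5] proved that these sets form an independence system: the empty set is an equilibrium, and so is every subset of an equilibrium. From this they derived valid inequalities and a branch-and-cut algorithm for selecting a best equilibrium, a problem that is NP-hard [4].

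These results leave two matters unsettled. First, the equilibria might have more structure than an arbitrary independence system. Second, NP-hardness is compatible with excellent approximations, particularly when there are only two or three players, as in the instances solved in [5].

### 1.1 Summary of contributions

First, we show that each player defines a convex geometry on the states, and that the equilibria are the sets independent in all of these geometries. Every independence system arises if there are enough players, but no fixed number of players suffices. For the stable sets of a graph we determine the required number exactly, when auxiliary states and unequal discount factors are allowed.

Second, we prove that this additional structure does not make selection tractable. With two players and $n$ states, maximum equilibrium welfare is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 1). The rewards lie in $[0,1]$, the common discount factor is any fixed rational in $(0,1)$, and one of the players simply wants to stop as early as possible. The result concerns exact stationary equilibria, pure or mixed, with data encoded in binary. For nonnegative rewards and objective coefficients, an $O(n/\log n)$-approximation algorithm for pure equilibria matches the exponent.

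### 1.2 Outline of the paper

Section 2 discusses related work, and Sect. 3 fixes the model. Section 4 characterizes the equilibria. Section 5 constructs the games that Sect. 6 uses to settle the approximability of equilibrium selection. Section 7 concludes. The proofs are collected in the Appendix.

## 2 Literature review

The closest work is [5]. It builds on the kidney exchange model and integer programming formulation of Kurt [14], and on the NP-hardness result of Dehghanian [4]. We know of no earlier converse to its independence system theorem, and of no earlier inapproximability result for these games. Zhou [17] studies unanimous and other collective stopping rules for a continuous one-dimensional belief process, and finds a semilattice of equilibria.

Equilibrium selection is hard in broader classes of games. Conitzer and Sandholm [3] prove that maximum equilibrium welfare is inapproximable in bimatrix games. Brice et al. [2] prove PSPACE-hardness of approximate equilibrium existence under payoff constraints, in general stochastic games that terminate almost surely. Those results do not cover games in which a player's only power is a veto. Related optimization problems include delegated choice, for which Khodabakhsh et al. [12] prove constant-factor hardness with correlated values, and the choice of a stopping set of a Markov chain under exogenous constraints [6]. In our problem all constraints come from the players' incentives.

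We borrow several tools. Convex geometries are developed in [7], and their connection with choice functions is described in [13]. Our reduction starts from the hardness of the stable set problem [11,18] and uses the classical idea of amplifying a gap by graph products [1,8]. The approximation algorithm applies the partitioning method of Halldórsson [9]. The main new ingredient is Lemma 2, which encodes a relaxed lexicographic power of an arbitrary graph in the incentives of a single player.

## 3 Consensus stopping games

A game has players $1,\dots,N$, a state space $\mathscr S$ of size $n$, and transition probabilities $\mathscr P(s'|s)$. In each period the players observe the state $s$ and simultaneously decide whether to offer to stop. If all offer, the game ends and player $i$ receives $u_i(s,1)$. Otherwise player $i$ receives $u_i(s,0)$ and the state moves according to $\mathscr P$. Player $i$ discounts by $\lambda_i\in[0,1)$. For $v\in\mathbb R^{\mathscr S}$, put
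$$F_i(s,v)=u_i(s,0)+\lambda_i\sum_{s'}\mathscr P(s'|s)v(s').$$

The payoffs of a pure stationary profile depend only on the set $X$ of states at which everyone offers to stop. They are the unique solution of
$$w_i^X(s)=u_i(s,1)\quad(s\in X),\qquad w_i^X(s)=F_i(s,w_i^X)\quad(s\notin X).\tag{1}$$
We say that player $i$ *accepts* $X$ if
$$u_i(s,1)\ge F_i(s,w_i^X)\qquad\forall s\in X.\tag{2}$$
By [5, Propositions 1–2 and Lemma 1], $X$ is the stopping set of a pure stationary equilibrium if and only if all players accept it. We then call $X$ an *equilibrium*.

Let $d_i=w_i^\emptyset$ and $g_i=u_i(\cdot,1)-d_i$. Every $g_i$ is nonnegative on every equilibrium [5, Lemma 2]. If $(\xi_t)$ is the Markov chain and $\tau_X$ is its hitting time of $X$, then (1) gives
$$w_i^X(s)=d_i(s)+\mathbb E_s\big[\lambda_i^{\tau_X}g_i(\xi_{\tau_X});\ \tau_X<\infty\big].\tag{3}$$

The selection problem of [5] is
$$(\mathbf P):\qquad\max\Big\{\sum_{i,s}c_i(s)w_i^X(s)\ :\ X\text{ is an equilibrium}\Big\}.$$
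The objective used in the experiments of [5] is the *welfare* $\sum_iw_i^X(\hat s)$ at an initial state $\hat s$. In all complexity statements, the states are listed explicitly and the data are rationals written in binary. To approximate an optimal value $\mathrm{OPT}\ge0$ within a factor $\gamma$ means to output a number in $[\mathrm{OPT}/\gamma,\mathrm{OPT}]$.

## 4 Characterizing equilibria

**Definition 1** A *convex geometry* on $\mathscr S$ is a closure operator $\mathrm{cl}$ (extensive, monotone and idempotent) with the anti-exchange property: for distinct $s,t\notin\mathrm{cl}(A)$, the relations $s\in\mathrm{cl}(A\cup\{t\})$ and $t\in\mathrm{cl}(A\cup\{s\})$ never both hold. We allow $\mathrm{cl}(\emptyset)\ne\emptyset$. A set $X$ is *independent* if $s\notin\mathrm{cl}(X\setminus\{s\})$ for all $s\in X$.

Let $V_i^A$ be the value to player $i$ of deciding alone when to stop, if stopping is permitted only in $A$. It is the unique solution of
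$$V(s)=\max\{u_i(s,1),F_i(s,V)\}\quad(s\in A),\qquad V(s)=F_i(s,V)\quad(s\notin A),\tag{4}$$
and it is nondecreasing in $A$ [15]. Define
$$\mathrm{cl}_i(A)=A\cup\{s:V_i^A(s)>u_i(s,1)\}.$$

**Proposition 1** *Each $\mathrm{cl}_i$ is a convex geometry, and its independent sets are the sets accepted by player $i$. Hence the equilibria are the common independent sets of $\mathrm{cl}_1,\dots,\mathrm{cl}_N$.*

Subsets of independent sets are independent, so this contains the independence system theorem [5, Corollary 2]. The next result shows that nothing stronger than that theorem holds if the number of players is ignored. A *circuit* of an independence system is a minimal set outside it.

**Proposition 2** *Let $(\mathscr S,\mathcal J)$ be an independence system with at least one circuit, and let $\lambda\in(0,1)$. There is a game on $\mathscr S$, with common discount factor $\lambda$ and one player per circuit, whose family of equilibria is $\mathcal J$.*

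A system without circuits is realized by one player with zero rewards.

For a fixed number of players, Proposition 1 is a real restriction, and for graphs it gives an exact criterion. Recall that a *comparability graph* joins the comparable pairs of a partial order.

**Proposition 3** *For a graph $G$ with vertex set $U$ and an integer $N\ge1$, the following are equivalent.*

(i) *There is an $N$-player game, with state space containing $U$ and possibly unequal discount factors, whose equilibria are exactly the stable sets of $G$.*

(ii) *$G$ is a union of $N$ comparability graphs on $U$.*

**Corollary 1** *If $G$ is triangle-free and has an edge, the least $N$ in Proposition 3 is $\lceil\log_2\chi(G)\rceil$. In particular, no fixed number of players realizes all independence systems.*

## 5 A family of games

By Proposition 3, a fixed number of players cannot encode the edges of an arbitrary graph as conflicts between pairs of states. We use conflicts among triples instead.

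### 5.1 Admissible sets

Let $H$ be a graph on $\{1,\dots,b\}$ with $b\ge2$ and stability number $\alpha$. Fix $k\ge2$, and let $W=\{1,\dots,b\}^k$ and $m=b^k$. We identify the words in $W$ with $1,\dots,m$ in lexicographic order. For a word $p$ of length $|p|\le k$, possibly empty, the *block* $[p]$ consists of the elements of $W$ with prefix $p$. It is an interval, with endpoints $\mathrm{first}(p)$ and $\mathrm{last}(p)$.

**Definition 2** A set $X\subseteq W$ is *admissible* if, for every word $p$ with $|p|<k$ and every edge $\{a,a'\}$ of $H$ with $a<a'$,
$$|X\cap[pa']|\ge2\quad\Longrightarrow\quad X\cap[pa]=\emptyset.$$

Replacing $2$ by $1$ would give the stable sets of the $k$th lexicographic power of $H$. The relaxed condition still amplifies $\alpha$.

**Lemma 1** *The largest size of an admissible set lies between $b\alpha^{k-1}$ and $kb\alpha^{k-1}$.*

### 5.2 A linear system that recognizes admissible sets

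For $j<m$, delete all trailing letters $b$ from $j$, and write the resulting *reduced word* as $pa$, where $a<b$. Put $p(j)=p$, and give $j$ the *priority*
$$\rho(j)=(k-|pa|)\,b+(b-a).$$
Let $p(m)$ be the empty word and $\rho(m)=kb$. For a word $v$, write $\rho(v)$ for $\rho(\mathrm{last}(v))$. Define
$$R(p)=\{p'a:\ p'a'\text{ is a prefix of }p\text{ for some neighbor }a'>a\text{ of }a\},\qquad R_j=R(p(j)).$$
Here a word counts as a prefix of itself. The blocks $[v]$ with $v\in R_j$ are disjoint and precede $j$. Each such $v$ is shorter than the reduced word of $j$, so $\rho(v)>\rho(j)$.

For a parameter $K>1$ and $z\in\mathbb R^m$, let
$$\varphi_j(z)=K^{\rho(j)}\Big(1+2\sum_{v\in R_j}\big(K^{-\rho(v)}z(\mathrm{first}(v))-1\big)\Big).\tag{5}$$
With the convention $z(m+1)=0$, define a matrix $B$ and a vector $r$ by
$$(Bz+r)(j)=z(j+1)+\varphi_j(z).$$
Thus $r(j)=(1-2|R_j|)K^{\rho(j)}$. The nonzero entries of $B$ are $B(j,j+1)=1$ and, below the diagonal,
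$$B(j,\mathrm{first}(v))=2K^{\rho(j)-\rho(v)}\le 2/K\qquad(v\in R_j).$$

**Lemma 2** *Let $K>m!\,(2m)^m$. For every $X\subseteq W$, the system*
$$z=0\ \text{ on }X,\qquad z=Bz+r\ \text{ on }W\setminus X\tag{6}$$
*has a unique solution $z^X$. Moreover, $Bz^X+r\ge0$ on $X$ if and only if $X$ is admissible.*

The idea is as follows. At $s\in X$, the quantity $Bz^X+r$ is the sum of the terms $\varphi_j$ from $s$ up to the next element of $X$. The term of highest priority determines its sign, and that term tests whether certain earlier blocks miss $X$. If a block contains at most one element of $X$, the tests inside it are outweighed by the term at its end. Failed tests in such a block therefore do not disturb the rest of the system.

### 5.3 The game

Fix a rational $\lambda\in(0,1)$ and $N\ge1$. Set
$$\theta=\lambda/4,\qquad K=1+\max\{m!\,(2m)^m,\lceil2m\theta^{-m}\rceil\}.$$
Rescale the system by
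$$Q(j,l)=\theta^{l-j}B(j,l),\qquad\tilde r(j)=\theta^{-j}r(j).$$
The entries of $Q$ just above the diagonal equal $\theta$, and all its other entries lie in $[0,\theta/m]$. Hence all row and column sums of $Q/\lambda$ are at most $1/2$.

The game $\mathcal G(H,k)$ has states $W\cup\{\hat s,\partial\}$ and common discount factor $\lambda$. From $\hat s$ the chain moves to a uniformly random element of $W$. From $j\in W$ it moves to $l\in W$ with probability $Q(j,l)/\lambda$, and otherwise to the absorbing state $\partial$. With $\eta=\lambda/(2m)$ and $\zeta=(1-\lambda)\eta/\max_j|\tilde r(j)|$, the rewards are as follows.

| Player and state | Stopping reward | Continuation reward |
|---|---|---|
| Player 1 at $j\in W$ | $\eta$ | $(1-\lambda)\eta-\zeta\tilde r(j)$ |
| Player 1 at $\hat s$ and $\partial$ | $0$ | $(1-\lambda)\eta$ |
| Players $i\ge2$ at every state | $1$ | $0$ |

All rewards lie in $[0,1]$. For fixed $\lambda$ and $N$, the game can be written down in time polynomial in $m$, because $\log K=O(m\log m)$ and all priorities are at most $kb\le m$.

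**Proposition 4** *The game $\mathcal G(H,k)$ has the following properties.*

(i) *Its equilibria are exactly the admissible sets.*

(ii) *For every equilibrium $X$, the probability of termination from $\hat s$ lies in $[|X|/m,\,2|X|/m]$, and*
$$0\le w_1^X(\hat s)\le\frac{\lambda}{m},\qquad\frac{\lambda|X|}{m}\le w_i^X(\hat s)\le\frac{2\lambda|X|}{m}\quad(i\ge2).$$

(iii) *Given a mixed stationary equilibrium, let $X$ be the set of states at which it stops with positive probability. Then $X$ is an equilibrium whose payoffs and termination probability are at least as large.*

## 6 Equilibrium selection

We can now state the main result. Part (ii) concerns the probability of reaching an agreement, another selection criterion proposed in [5].

**Theorem 1** *Fix $\varepsilon>0$, a rational $\lambda\in(0,1)$, and $N\ge1$. Consider $N$-player games with $n$ states, common discount factor $\lambda$, rewards in $[0,1]$, and data encoded in binary.*

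(i) *If $N\ge2$, it is NP-hard to approximate the maximum welfare of an equilibrium within $n^{1-\varepsilon}$.*

(ii) *It is NP-hard to approximate, within $n^{1-\varepsilon}$, the maximum over equilibria of the probability of termination from a given initial state.*

*Both statements remain true if the maximum is taken over all mixed stationary equilibria.*

The hard instances have the product form of [5, Sect. 8.1], with a one-state individual chain for every player except player 1.

The theorem also limits dual bounds. Unless P = NP, no relaxation solvable in polynomial time always gives an upper bound within $n^{1-\varepsilon}$ of the optimal welfare of a two-player game, whatever valid inequalities it contains.

The next result shows that neither the exponent nor the number of players in part (i) can be improved, unless P = NP. Its first part is classical optimal stopping.

**Proposition 5** *Suppose that all rewards and all coefficients $c_i(s)$ are nonnegative.*

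(i) *If $N=1$, then $(\mathbf P)$ can be solved in polynomial time.*

(ii) *For arbitrary $N$, an equilibrium within a factor $O(n/\log n)$ of the optimum of $(\mathbf P)$ can be found in polynomial time.*

## 7 Conclusions

The pure stationary equilibria of a consensus stopping game are governed by one convex geometry per player. This restricts the independence systems that a fixed number of players can generate. Nevertheless, for nonnegative rewards and objective coefficients, the worst possible approximation exponent already occurs with two players.

Our construction uses numbers of polynomial bit length but exponential range. It does not settle approximability for two players with data written in unary, for approximate equilibria, or for chains with the increasing failure rate property used in [5]. These are natural settings in which to seek better guarantees.

## Appendix

**Proof of Proposition 1** Fix a player, drop the index $i$, and write $u(s)=u_i(s,1)$. We use the following observation:
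$$\text{if }V^A(s)>u(s)\text{ for every }s\in A\,\triangle\,A',\text{ then }V^{A'}=V^A.\tag{7}$$
Indeed, at each such state $V^A(s)=F(s,V^A)>u(s)$, so both forms of (4) hold there. Thus $V^A$ solves (4) for $A'$.

The operator $\mathrm{cl}$ is extensive and monotone. By (7), $V^{\mathrm{cl}(A)}=V^A$, so it is idempotent.

Suppose that distinct $s,t\notin\mathrm{cl}(A)$ violate anti-exchange. By (7),
$$V^{A\cup\{t\}}=V^{A\cup\{s,t\}}=V^{A\cup\{s\}},$$
and this function exceeds $u$ at both $s$ and $t$. By (7) again it equals $V^A$, contradicting $s\notin\mathrm{cl}(A)$.

For $s\in X$, (7) shows that $V^{X\setminus\{s\}}(s)>u(s)$ if and only if $V^X(s)>u(s)$. Hence $X$ is independent if and only if $V^X=u$ on $X$. In that case $V^X$ solves (1), and (4) gives (2). Conversely, if (2) holds, then $w^X$ solves (4) for $A=X$, so $V^X=w^X=u$ on $X$. □

**Proof of Proposition 2** Let all transition probabilities be $1/n$ and all continuation rewards be $0$. Put $\kappa=n(1-\lambda)/\lambda$. By (1), a player with stopping rewards $g$ has continuation value $\sum_{t\in X}g(t)/(\kappa+|X|)$ at every state. This player accepts $X$ if and only if
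$$\sum_{t\in X}\big(g(t)-g(s)\big)\le\kappa g(s)\qquad\forall s\in X.\tag{8}$$
It suffices to find, for each circuit $C$, rewards for which (8) fails exactly when $C\subseteq X$.

If $C=\{s_0\}$, take $g(s_0)=-1$ and $g=0$ elsewhere.

Otherwise let $\ell=|C|-1$ and $\beta=\kappa/n^2$, and choose $s_0\in C$. Set $g(s_0)=1$, set $g=1+\beta+\kappa/\ell$ on $C\setminus\{s_0\}$, and set $g=1+\beta$ outside $C$. For $s\ne s_0$, the left side of (8) is at most $\kappa$, so the inequality holds. For $s=s_0\in X$, the left side is
$$\frac{\kappa}{\ell}\,\big|X\cap(C\setminus\{s_0\})\big|+\beta(|X|-1).$$
This exceeds $\kappa$ if $C\subseteq X$. Otherwise it is at most $\kappa-\kappa/\ell+\kappa/n<\kappa$. □

**Proof of Proposition 3** (i) ⇒ (ii). Singletons in $U$ are equilibria, so $U\cap\mathrm{cl}_i(\emptyset)=\emptyset$. For distinct $s,t\in U$, write $s\prec_it$ if $s\in\mathrm{cl}_i(\{t\})$. Anti-exchange makes this relation asymmetric. Monotonicity and idempotence then make it transitive. By Proposition 1, $\{s,t\}$ fails to be an equilibrium exactly when $s$ and $t$ are comparable in some $\prec_i$.

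(ii) ⇒ (i). Let $\prec_1,\dots,\prec_N$ be the strict partial orders, and let $\nu=|U|$. Choose linear extensions $h_i:U\to\{1,\dots,\nu\}$. Put $M=3\nu+1$ and $\delta=1/(2N\nu^2)$.

Whenever $s\prec_it$, add a *route of type $i$* from $s$ to $t$. It is entered from $s$ with probability $\delta^{M^{N+i}}$, and it reaches $t$ after $M^{N-i}$ steps in total, moving deterministically through new states. The remaining probability at $s$ goes to a new absorbing state.

All continuation rewards are $0$. Player $j$ has discount factor $\delta^{M^{2j}}$ and stopping rewards
$$u_j(s,1)=\delta^{-3M^{N+j}h_j(s)}\quad(s\in U),\qquad u_j(s,1)=-1\quad(s\notin U).$$
Since $g_j<0$ outside $U$, every equilibrium is contained in $U$.

For player $j$, the entry probability of a route of type $i$, multiplied by the discount along it, is $\delta^{e(i,j)}$, where $e(i,j)=M^{N+i}+M^{N+2j-i}$. We have
$$e(j,j)=2M^{N+j},\qquad e(i,j)\ge M^{N+j+1}\quad(i\ne j).$$

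If $s\prec_jt$, then player $j$'s continuation value at $s$ under $\{s,t\}$ is at least $\delta^{2M^{N+j}}u_j(t,1)>u_j(s,1)$. Hence no equilibrium contains an edge of $G$.

Now let $X$ be stable, and fix $s\in X$ and a player $j$. A trajectory from $s$ cannot return to $X$ using only routes of type $j$. Before it first takes a route of another type, it visits each state of $U$ at most once. At most $N\nu$ routes leave each state. Therefore
$$F_j(s,w_j^X)\le N\nu^2\,\delta^{M^{N+j+1}}\delta^{-3\nu M^{N+j}}=N\nu^2\delta^{M^{N+j}}\le1\le u_j(s,1),$$
and $X$ is an equilibrium. □

**Proof of Corollary 1** A triangle-free comparability graph comes from an order with no three-element chain, so it is bipartite. Conversely, every bipartite graph is a comparability graph. A graph is a union of $N$ bipartite graphs exactly when it has a proper coloring by $\{0,1\}^N$ [10]. The last assertion follows because triangle-free graphs have unbounded chromatic number. □

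**Proof of Lemma 1** The words whose first $k-1$ letters lie in a fixed maximum stable set form an admissible set of size $b\alpha^{k-1}$.

For the upper bound, let $f(k)$ be the largest admissible size, with $f(1)=b$. If $X$ is admissible, the letters $a$ with $|X\cap[a]|\ge2$ form a stable set. For each of them, deleting the first letter turns $X\cap[a]$ into an admissible set of words of length $k-1$. The other letters contribute at most one element each. Thus $f(k)\le\alpha f(k-1)+b$, which gives $f(k)\le b(1+\alpha+\dots+\alpha^{k-1})\le kb\alpha^{k-1}$. □

**Proof of Lemma 2** Shorter reduced words have higher priority. Among reduced words of equal length, a smaller last letter gives higher priority. This yields two facts.

(a) For every word $p$, the unique maximizer of $\rho$ on $[p]$ is $\mathrm{last}(p)$.

(b) If $a<b$, the unique maximizer of $\rho$ on $\{\mathrm{first}(pa),\dots,\mathrm{last}(p)-1\}$ is $\mathrm{last}(pa)$.

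Fix $X$. Steps 1–3 treat the limit $K\to\infty$, and Step 4 gives the stated bound on $K$. Since $B$ tends to a strictly upper triangular matrix, (6) has a unique solution $z=z^X$ for large $K$.

*Step 1: normalization.* For $j\in W$, let $t(j)$ be the least element of $X\cup\{m+1\}$ greater than $j$. Put
$$\mu(j)=\max\{\rho(l):j\le l<t(j)\},\qquad y_j=K^{-\mu(j)}\varphi_j(z).$$
Call $j$ a *record* if $\mu(j)=\rho(j)$. For a word $v$, let $L(v)$ be the set of $l\in W$ such that $l\ge\mathrm{first}(v)$ and $X$ misses $\{\mathrm{first}(v),\dots,l\}$. Iterating (6) gives $z(\mathrm{first}(v))=\sum_{l\in L(v)}\varphi_l(z)$. Substituting in (5), we obtain
$$y_j=(1-2|R_j|)K^{\rho(j)-\mu(j)}+2\sum_{v\in R_j}\sum_{l\in L(v)}K^{e(j,v,l)}y_l,\tag{9}$$
where
$$e(j,v,l)=\big(\rho(j)-\mu(j)\big)+\big(\mu(l)-\rho(v)\big).$$

We claim that $e(j,v,l)\le0$, with equality exactly when $j$ is a record, $l\in[v]$ and $X\cap[v]=\emptyset$. Write $v=p'a$. By the definition of $R_j$, we have $a<b$ and $\mathrm{last}(v)<j<\mathrm{last}(p')$. There are two cases.

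*Case 1: $t(l)\le\mathrm{last}(p')$.* By (b), $\mu(l)\le\rho(v)$, with equality exactly when $l\le\mathrm{last}(v)<t(l)$. Since $l\in L(v)$, this condition says that $l\in[v]$ and $X\cap[v]=\emptyset$. As $\rho(j)\le\mu(j)$, the claim follows.

*Case 2: $t(l)>\mathrm{last}(p')$.* Then $X$ misses $\{\mathrm{first}(v),\dots,t(l)-1\}$, so $t(j)=t(l)$. By (a), $\mu(j)$ is the maximum of $\rho$ on this whole interval, and $\mu(j)>\rho(j)$. Thus $j$ is not a record and $\mu(l)\le\mu(j)$. It follows that $e(j,v,l)\le\rho(j)-\rho(v)<0$, as claimed.

*Step 2: the limit.* By the claim, all coefficients of the linear system (9) converge. In the limit, the equation for $y_j$ involves only variables $y_l$ with $l<j$ on its right side. The limiting system is therefore nonsingular, and $y$ converges to its solution $y^*$.

If $j$ is not a record, then $y_j^*=0$. Suppose that $j$ is a record, $v\in R_j$ and $X\cap[v]=\emptyset$. Then Case 1 applies, and $\mu(l)=\rho(v)$ for all $l\in[v]$. By (a), $\mathrm{last}(v)$ is a record and is the only record in $[v]$. Hence, for every record $j$,
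$$y_j^*=1+2\sum_{v\in R_j}\Big(\mathbf 1_{\{X\cap[v]=\emptyset\}}\,y^*_{\mathrm{last}(v)}-1\Big).\tag{10}$$

We show by induction over the records $j$ that
$$y_j^*=1\ \text{ if }X\cap[v]=\emptyset\text{ for all }v\in R_j,\qquad y_j^*\le-1\ \text{ otherwise}.\tag{11}$$
By the induction hypothesis, every summand in (10) is nonpositive. If some block $[v]$ meets $X$, its summand is $-1$, so $y_j^*\le-1$. Suppose that none does. For $v=p'a\in R_j$ we have $R_{\mathrm{last}(v)}=R(p')\subseteq R_j$, so $y^*_{\mathrm{last}(v)}=1$ by induction. All summands then vanish, which proves (11).

*Step 3: signs on $X$.* For $s\in X$, put
$$\sigma(s)=(Bz+r)(s)=\sum_{l=s}^{t(s)-1}K^{\mu(l)}y_l.$$
The priority has a unique maximizer $j$ on $\{s,\dots,t(s)-1\}$. If $t(s)=m+1$, then $j=m$ and $R_j=\emptyset$. Otherwise, let $p$ be the longest common prefix of $s$ and $t(s)$, and let $s\in[pa]$. Then (b) gives $j=\mathrm{last}(pa)$, so $R_j=R(p)$.

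The index $j$ is a record. The indices $l<j$ in the sum are not records and have $\mu(l)=\rho(j)$. The indices $l>j$ have $\mu(l)<\rho(j)$. Consequently,
$$K^{-\rho(j)}\sigma(s)\to y_j^*\ne0.$$
By (11), for large $K$ we have $\sigma\ge0$ on $X$ if and only if the following holds:

(∗) Whenever $p$ is the longest common prefix of two consecutive elements of $X$, the set $X$ misses $[v]$ for all $v\in R(p)$.

Admissibility implies (∗) by the definition of $R(p)$. Conversely, suppose that (∗) holds and $|X\cap[p'a']|\ge2$. Since this block is an interval, it contains two consecutive elements of $X$. Their longest common prefix $p$ begins with $p'a'$. Thus $p'a\in R(p)$ for every neighbor $a<a'$ of $a'$, and $X$ misses $[p'a]$. So (∗) is equivalent to admissibility.

*Step 4: the size of $K$.* Let $T=W\setminus X$ and $s\in X$, and consider
$$D=\det(I-B_{TT}),\qquad D_s=\det\begin{pmatrix}I-B_{TT}&r_T\\-B_{sT}&r(s)\end{pmatrix},$$
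with $D=1$ if $T=\emptyset$. Whenever $D\ne0$, system (6) has a unique solution and $\sigma(s)=D_s/D$.

Both matrices have order at most $m$. Each entry is an integer of absolute value at most $2m$ times an integer power of $K$. Thus $D$ and $D_s$ are Laurent polynomials in $K$, each with integer coefficients whose absolute values sum to at most $m!\,(2m)^m$. Neither is identically zero, by the preceding steps.

For $K>m!\,(2m)^m$, the leading term of each polynomial exceeds the sum of the other terms in absolute value. Hence $D\ne0$, and $\sigma(s)$ has the same sign as it has for $K\to\infty$. □

**Proof of Proposition 4** (i) Players $i\ge2$ accept every set, since their continuation values are at most $\lambda<1$.

Player 1 has continuation rewards in $[0,2(1-\lambda)\eta]$ and stopping rewards in $[0,\eta]$, so her payoffs lie in $[0,2\eta]$. At $\hat s$ and $\partial$, her continuation value is positive and her stopping reward is zero. Thus she accepts only subsets of $W$.

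Let $X\subseteq W$ and $Z=\eta-w_1^X$. Then $Z(\partial)=0$, and for $j\in W$,
$$\eta-F_1(j,w_1^X)=\zeta\tilde r(j)+\sum_{l\in W}Q(j,l)Z(l).$$
Substituting $Z(j)=\zeta\theta^{-j}z(j)$ turns the right side into $\zeta\theta^{-j}(Bz+r)(j)$. Hence (1) becomes (6), and (2) becomes $Bz^X+r\ge0$ on $X$. Lemma 2 completes the argument.

(ii) The bound for player 1 follows from $2\eta=\lambda/m$. Let $h(j)$ be the probability of reaching $X$ from $j\in W$. On $W$ we have
$$\mathbf 1_X\le h\le\mathbf 1_X+(Q/\lambda)h.$$
The column sums of $Q/\lambda$ are at most $1/2$, so summing over $W$ gives $|X|\le\sum_jh(j)\le2|X|$. The termination probability from $\hat s$ is $\frac1m\sum_jh(j)$. For $i\ge2$, we have $\mathbf 1_X\le w_i^X\le h$ on $W$ and $w_i^X(\hat s)=\frac\lambda m\sum_jw_i^X(j)$. The stated bounds follow.

(iii) Let player $i$ offer to stop at $s$ with probability $a_i(s)$, and let $w_i$ be the resulting payoff. At $s\in X$, every player offers with positive probability. Since no one-period deviation is profitable, $u_i(s,1)\ge F_i(s,w_i)$, with equality if $a_i(s)<1$.

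For $i\ge2$ the inequality is strict, so $a_i(s)=1$. Therefore either the game stops surely at $s$, or player 1 is indifferent there. In both cases $w_1(s)=u_1(s,1)$. Outside $X$ we have $w_1=F_1(\cdot,w_1)$. Thus $w_1=w_1^X$, player 1 accepts $X$, and $X$ is an equilibrium.

Stopping surely on $X$ can only bring termination forward. This weakly increases the termination probability and the payoffs of the players $i\ge2$. □

**Proof of Theorem 1** We use the theorem of Håstad [11], as derandomized by Zuckerman [18]: for every $\delta\in(0,1/2)$, it is NP-hard to distinguish $b$-vertex graphs with $\alpha\ge b^{1-\delta}$ from those with $\alpha\le b^\delta$.

We may assume $\varepsilon<1$. Let $k=\lceil4/\varepsilon\rceil$ and $\delta=\varepsilon/8$. Given $H$, construct $\mathcal G(H,k)$. It has $n=m+2=b^k+2$ states, and the construction takes time polynomial in $b$.

Let $\mathrm{OPT}$ be the optimal value in the part of the theorem under consideration. Put $\omega=(N-1)\lambda/m$ in part (i) and $\omega=1/m$ in part (ii). Lemma 1 and Proposition 4 (i)–(ii) give
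$$\omega\,b\alpha^{k-1}\le\mathrm{OPT}\le3k\,\omega\,b\alpha^{k-1}.$$
Hence $\mathrm{OPT}\ge\omega b^{1+(k-1)(1-\delta)}$ if $\alpha\ge b^{1-\delta}$, while $\mathrm{OPT}\le3k\omega b^{1+(k-1)\delta}$ if $\alpha\le b^\delta$. Since
$$(k-1)(1-2\delta)\ge k(1-\varepsilon/4)^2\ge k(1-\varepsilon/2),$$
the ratio of these two thresholds is at least $m^{1-\varepsilon/2}/(3k)$. This exceeds $n^{1-\varepsilon}$ once $b$ is larger than a constant. An approximation within $n^{1-\varepsilon}$ would therefore distinguish the two cases.

By Proposition 4 (iii), allowing mixed stationary equilibria does not change $\mathrm{OPT}$ in these games. □

**Proof of Proposition 5** (i) Compute $V=V_1^{\mathscr S}$ by linear programming [15], and let $X=\{s:V(s)=u_1(s,1)\}$. Then $w_1^X=V$. The set $X$ is accepted and maximizes the payoff in every state.

(ii) Assume $n\ge2$. Partition $\mathscr S$ into $q=O(n/\log n)$ sets $U_1,\dots,U_q$, each of size at most $\lceil\log_2n\rceil$. Test all subsets of each $U_l$ using (1) and (2), and return the best equilibrium found. There are at most $2nq$ tests.

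Let $C(X)$ denote the objective value, and let $X^*$ be optimal. Each $X_l=X^*\cap U_l$ is an equilibrium and is tested. On a trajectory that first enters $X^*$ in $U_l$, we have $\tau_{X^*}=\tau_{X_l}$. Since $g_i\ge0$ on $X^*$ and all $c_i(s)\ge0$, (3) gives
$$C(X^*)-C(\emptyset)\le\sum_{l=1}^q\big(C(X_l)-C(\emptyset)\big).$$
The rewards are nonnegative, so $C(\emptyset)\ge0$. It follows that $C(X^*)\le q\max_lC(X_l)$. □
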